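# Approximating the relative stability radius of the planar Euclidean traveling salesman problem in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative stability radius of a shortest traveling salesman tour is the largest fraction by which all edge lengths may change, independently of each other, without destroying its optimality. We show that for cities with integer coordinates in the Euclidean plane, this radius can be computed to within any fixed additive error $\varepsilon>0$ in quasi-polynomial time. No tour has to be given. If the radius is at least $\varepsilon$, a shortest tour is found exactly in the same time. For every planar instance with polynomially bounded integer coordinates, we also find a tour that is exactly optimal after each length has been changed by a fraction of at most $\varepsilon$.

The main tool is an algorithm for improving a 2-optimal tour. Its error is proportional to the length of the edges that have to change, rather than to the length of the whole tour. In three dimensions we obtain the opposite answer: approximating the radius within some fixed additive error is NP-hard, even when polynomially many best tours are supplied.

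## 1. Introduction

The lengths in a routing problem are seldom known exactly, so one would like to know by what percentage they may be wrong before a shortest tour stops being shortest. The length vectors for which a tour is optimal form its *stability region*. The *stability radius* measures how deep the given vector lies inside this region. In this paper all edges may change, and each change is measured relative to the length of the edge, as in Wendell's approach to linear programming [25].

The study of the stability radius of the Traveling Salesman Problem (TSP) goes back to Leontev [15]; see [24] for a survey. Changes of single edges are treated by Libura [16], and polynomially solvable problems by Chakravarti and Wagelmans [7]. For the TSP the exact radius is NP-hard to compute. Libura, van der Poort, Sierksma and van der Veen [17] therefore asked what can be learned about the stability region quickly once the $k$ best tours are known. They define the radius for an arbitrary norm and derive lower and upper bounds for the maximum norm. These bounds need not be close, and in their experiments the lower bound improves only slowly with $k$.

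A second line of research, started by Bilu and Linial [6], asks whether a large relative radius makes an instance easy to solve. Mihalák et al. [19] solve metric TSP instances that are 1.8-stable, which means that the radius exceeds $2/7$. Angelidakis [2] shows that the subtour relaxation is exact for them. This is a strong assumption, since no metric instance has radius above $1/3$. Arbitrarily small constant radii can be handled for $k$-means in fixed dimension [11] and for independent sets in planar graphs [3]. We know of no such result for the Euclidean TSP, where the general exact algorithm in the plane takes time $2^{O(\sqrt n)}$ [5].

The approximation schemes of Arora [4] and Mitchell [20] do not settle either question. Their error is a fraction of the whole tour length, whereas the tour that determines the radius may differ from the optimum in a few scattered places. Guarantees in terms of the error of a predicted solution are studied for general metrics by Eliáš et al. [9]. We need an error that is an *arbitrarily small* fraction of the length of the edges in which two tours differ.

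In Section 3 we obtain such an error in the plane, in time

$$\tau(n,\varepsilon)=\exp\big((\varepsilon^{-1}\log n)^{O(1)}\big).$$

Section 4 draws three conclusions for $n$ cities with integer coordinates in $[0,\Phi]^2$.

1. The radius can be computed within $\pm\varepsilon$ in time $\tau(n,\varepsilon)\log\Phi$.
2. Instances with radius at least $\varepsilon$ can be solved exactly in the same time. This remains true under Leontev's weaker notion of stability, which allows any number of optimal tours.
3. For every instance, a tour that is optimal for a relative $\varepsilon$-perturbation can be found in time $\tau(n,\varepsilon)\Phi$. This is a certified algorithm in the sense of [18].

Section 5 shows that, for some fixed $\varepsilon$, the first task is NP-hard in three dimensions, and the second has no polynomial algorithm there unless NP = RP. The hardness of the first task persists when the $k$ best tours are given, for any polynomial $k$. Thus the plane and space behave differently with respect to stability, although approximation schemes exist in both.

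## 2. Definitions and basic results

Let $V$ be a set of $n\ge4$ cities and $E$ the set of all pairs of cities. A *tour* is the edge set of a Hamiltonian cycle. For a positive length vector $d$ and $S\subseteq E$, put $L_d(S)=\sum_{e\in S}d(e)$. Symmetric difference is denoted by $\otimes$. A set of $k$ tours is *$k$-best* if no tour outside it is shorter than a tour in it.

If the cities are distinct points of a Euclidean space, $|e|$ is the Euclidean length of $e$ and $L(S)=\sum_{e\in S}|e|$. Operations on coordinates and lengths, including square roots and rounding to a grid, are counted at unit cost. Throughout, $0<\varepsilon\le1/2$.

Let $B_\rho(d)$ be the ball of all vectors $d'$ with $|d'(e)-d(e)|\le\rho\,d(e)$ for every $e$. For any tour $H$, define

$$r_d(H)=\min_{T\ne H}\frac{L_d(T)-L_d(H)}{L_d(H\otimes T)},\qquad r(d)=\max_H r_d(H),$$

where $T$ ranges over tours. We call $r(d)$ the *relative stability radius*.

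Following Leontev [15], we call $d$ *$\varepsilon$-stable* if every vector in $B_\varepsilon(d)$ has an optimal tour in common with $d$. Let $d^{H,\rho}$ equal $(1+\rho)d$ on $H$ and $(1-\rho)d$ elsewhere. For $d'=d^{H,\rho}$ we have

$$L_{d'}(T)-L_{d'}(H)=L_d(T)-L_d(H)-\rho L_d(H\otimes T).\tag{1}$$

**Lemma 1.**

1. *If $H$ is optimal for $d$, then $r_d(H)=r(d)$, and this is the largest $\rho$ such that $H$ is optimal throughout $B_\rho(d)$. In particular, $r(d)\ge\varepsilon$ implies that $d$ is $\varepsilon$-stable.*
2. *If $r_d(H)\ge-\varepsilon$, then $H$ is optimal for $d^{H,-\varepsilon}\in B_\varepsilon(d)$.*
3. *If $d$ is $\varepsilon$-stable, then for each tour $H$ there is an optimal tour $T$ with $L_d(H)-L_d(T)\ge\varepsilon L_d(H\otimes T)$.*
4. *If $d$ is a metric, then $r(d)\le1/3$.*

**Proof.** Nonoptimal tours have $r_d(H)<0$. If there are several optimal tours, they all have $r_d(H)=0$. Over $d'\in B_\rho(d)$, the difference $L_{d'}(T)-L_{d'}(H)$ is smallest at $d^{H,\rho}$. Parts 1 and 2 now follow from (1). For part 3, take $T$ optimal for both $d$ and $d^{H,-\varepsilon}$.

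For part 4, let $u,v,w,x$ be consecutive on an optimal tour, with $vw$ its shortest edge. Replace $uv,wx$ by $uw,vx$. The new edges together are at most twice as long as the old ones, so the quotient is at most $1/3$. □

**Example.** The corners of a $3\times4$ rectangle have three tours, of lengths 14, 16 and 18. The radius is $\min\{2/18,\,4/16\}=1/9$.

A *2-exchange* replaces edges $a\to b$ and $a'\to b'$ of an oriented tour by $aa'$ and $bb'$. If the two edges are adjacent, it changes nothing. Let $\delta(T)\ge0$ be the largest decrease of $L(T)$ by a 2-exchange. We call $T$ *2-optimal* if $\delta(T)=0$. The next lemma is a variant of known packing properties [5,8].

**Lemma 2.** *Let $T$ be a tour in the plane, and consider a disc of radius $s$.*

1. *If $\delta(T)\le s/10$, the disc meets $O(1)$ edges of $T$ of length at least $s$.*
2. *If $T$ is optimal for a vector $d'$ with $|e|/2\le d'(e)\le2C|e|$, the disc meets $O_C(1)$ edges of $T$ with length in $[s,2s]$.*

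**Proof.** (1) It suffices to treat a disc with center $z$ and radius $s/20$. An edge $a\to b$ meeting it satisfies $|az|+|zb|\le|ab|+s/10$. If its length is at least $s$, its tail or its head is at distance at least $s/2$ from $z$.

Among 13 such edges we may therefore assume that seven have distant tails. Two of these, $a\to b$ and $a'\to b'$, satisfy $\angle aza'\le\pi/3$. Then

$$|aa'|\le\max\{|az|,|a'z|\}\le|az|+|a'z|-s/2,\qquad |bb'|\le|bz|+|b'z|.$$

The 2-exchange gains at least $3s/10$, a contradiction.

(2) Among sufficiently many such edges, two satisfy $|aa'|,|bb'|<s/(4C)$. The 2-exchange removes edges of total $d'$-length at least $s$ and adds less than $s$. □

We use the following separator theorem, stated here for unit weights.

**Theorem 3** (Pilipczuk, van Leeuwen and Wiese [23, Lemma 4]). *Let $\mathcal D$ be a family of $N$ connected subgraphs of a planar graph $G$. Let $0<\zeta<1/10$ and $s=10^3\zeta^{-1}\ln\zeta^{-1}$. In time $N^{O(s)}|V(G)|^{O(1)}$ one can compute a collection $\mathbb X$ of at most $6^{3s}N^{15s}$ subsets of $\mathcal D$ with the following property.*

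*For every family $\mathcal F\subseteq\mathcal D$ of at least $s^2$ pairwise vertex-disjoint subgraphs, some $X\in\mathbb X$ contains at most $\zeta|\mathcal F|$ of them, while each component of the intersection graph of $\mathcal D\setminus X$ contains at most $0.9|\mathcal F|$ of them.*

Now fix cities in the plane, no three collinear, and a tour $H$. An *object* is an edge of $E$ or a path in $H$, drawn with straight segments. It is *inside* $U\subseteq V$ if all its cities belong to $U$. Sampling extends Theorem 3 to objects that intersect only rarely; compare the sparse families of [1].

**Corollary 4.** *Let $0<\eta\le1/30$. There are a number $\theta\ge(\eta/\log n)^{O(1)}$ and a family $\Pi$ of partitions of $V$, computable in time $n^{O(\eta^{-2})}$, with the following property.*

*Let $\mu$ be a probability distribution on objects such that two independent samples meet with probability at most $\theta$. Then for some partition in $\Pi$, the objects inside no part have mass at most $\eta$, and those inside any one part have mass at most $0.95$.*

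**Proof.** Draw all edges and place a vertex at each crossing. The $N\le2n^2$ objects become connected subgraphs of a planar graph. Apply Theorem 3 with $\zeta=\eta/2$. Each $X\in\mathbb X$ gives a partition: the cities on the objects of one component form a part, and all remaining cities form one more part.

There are at most $(N+1)|\mathbb X|$ sets $X$ and components altogether. Take $w\ge s^2$ independent samples from $\mu$. By Hoeffding's inequality, some $w=O(s^2+\eta^{-2}s\log n)$ estimates the masses of all these sets within $\eta/2$ with probability above $1/2$. With $\theta=w^{-2}$, the samples are pairwise disjoint with probability at least $1/2$.

Hence some $X$ has mass at most $\eta$, and its components have mass at most $0.9+\eta/2$. Every object outside $X$ is inside the part of its own component. Both assertions follow. □

## 3. Improving a given tour in the plane

This section proves the following theorem. All implicit constants may depend on $C$.

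**Theorem 5.** *For each $C\ge1$ there are a constant $\kappa\ge1$ and a deterministic algorithm with running time $\tau(n,\varepsilon)$ that does the following. Its input consists of $n$ cities in the plane, no three collinear, a metric $d$ with $|e|\le d(e)\le C|e|$, and a tour $H$ without crossings. It returns a tour $H'$ such that, for every tour $T$,*

$$L_d(H')\le L_d(T)+\varepsilon L_d(H\otimes T)+\kappa n^4\delta(H)/\varepsilon.$$

We replace the requirement of being a tour by penalties on a hierarchy of grids (Section 3.1). These penalties are controlled by a family of objects whose total weight depends on the edges that change, and which rarely meet (Section 3.2). A recursion over the partitions of Corollary 4 then loses little (Section 3.3).

Let $H^*$ minimize $L_d(T)+\varepsilon L_d(H\otimes T)$. It suffices to prove the inequality for $T=H^*$. By (1), $H^*$ is optimal for $d^{H,-\varepsilon}$, so Lemma 2(2) applies to it.

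The algorithm returns the $d$-shortest of several candidates, one of which is $H$. We may thus assume $H^*\ne H$. Put $D=H\otimes H^*$ and $W=L(D)$. Let $\ell$ be the largest Euclidean length in $D$, so that $\ell\le W\le2n\ell$. The algorithm tries all possible values of $\ell$. Set

$$\beta=6C,\qquad t_0=\frac{\varepsilon\ell}{4\beta n},\qquad t_i=2^it_0,\qquad\sigma=\frac{t_0}{100n^2}.$$

If $\delta(H)>\sigma/10$, then $L_d(H)-L_d(H^*)\le Cn\ell=O(n^4\delta(H)/\varepsilon)$, and $H$ itself will do. So assume $\delta(H)\le\sigma/10$. Then Lemma 2(1) applies to $H$ for every $s\ge\sigma$.

### 3.1. Penalties

Let $h=\Theta(\log(n/\varepsilon))$ be least with $t_h\ge100n\ell$. As in [4], we use shifted grids. For $z\in[0,t_h)^2$ and $0\le i\le h$, the *$i$-cells* are the half-open squares of the grid $z+t_i\mathbb Z^2$.

The *level* of an edge is the least $i$ such that its ends lie in one $i$-cell, or $h+1$ if there is no such $i$. Let $D_i$ consist of the edges of $D$ of level greater than $i$. We choose $z$ so that

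$$D_h=\emptyset,\qquad\text{all edges shorter than }\sigma\text{ have level }0,\qquad\sum_{i<h}t_i|D_i|\le4hW.\tag{2}$$

For uniformly random $z$, an edge $e$ has level greater than $i$ with probability at most $2|e|/t_i$. The three conditions thus fail with probabilities at most $0.04$, $0.01$ and $0.5$, so a suitable $z$ exists. The shifts induce only $O(n^24^h)$ different systems of partitions of $V$, and the algorithm tries them all.

For $U\subseteq V$ and $Z\subseteq E$, let $Z[U]$ be the set of edges of $Z$ inside $U$. Two cities are *$i$-connected* in an edge set if they are connected after every $i$-cell has been contracted to one vertex. For $Z\subseteq E[U]$, define:

- $a_i(Z)$ as the number of $i$-cells left by an odd number of edges of $Z$;
- $b_i(U,Z)$ as the least number of edges of $Z\cap H$ that must be added to $H[U]\otimes Z$ to make the ends of each edge of $Z\cap H$ $i$-connected;
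- $p_i(U,Z)=a_i(Z)+b_i(U,Z)$.

Similar counts are used in [12] to estimate matchings and spanning trees. The number $b_i$ is a difference of two component counts, so $p_i$ is computable in polynomial time. Only edges of $Z$ of level greater than $i$ affect $p_i$.

**Lemma 6.**

1. *If $U$ is partitioned into sets $U'$, and $x$ edges of $Z$ join different parts, then $p_i(U,Z)\le\sum_{U'}p_i(U',Z[U'])+3x$.*
2. *From any set $S$ of edges of level at most $h$, one can construct in polynomial time a tour of $d$-length at most*
$$L_d(H\otimes S)+\beta\sum_{i<h}t_i\,p_i(V,S)+\beta nt_0.$$

**Proof.** (1) Each of the $x$ edges changes the parity of at most two cells. For $b_i$, add the edges needed in the separate parts, together with those of the $x$ edges that belong to $H$.

(2) Write $a_i=a_i(S)$ and $b_i=b_i(V,S)$, and note that $a_h=b_h=0$. Since $H$ is connected, $H\otimes S$ has at most $b_i+1$ classes of $i$-connected cities.

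Adding at most $n$ edges within 0-cells turns the 0-classes into components. Once the $i$-classes are components, at most $b_i$ edges within $(i+1)$-cells do the same for the $(i+1)$-classes. We end with a connected graph. Add all these edges twice, so that no parity changes.

An $i$-cell contains an odd number of odd-degree vertices exactly when an odd number of edges of $S$ leave it. Pair as many odd-degree vertices as possible within 0-cells, then within 1-cells, and so on. Exactly $a_i$ remain after stage $i$, and none after stage $h$. Add an edge for each pair.

An edge within an $(i+1)$-cell has $d$-length at most $3Ct_i$, and the edges added within 0-cells cost at most $\beta nt_0$ in total. Shortcutting an Euler tour of the resulting multigraph gives the assertion. □

### 3.2. Skeletons

The set $D$ has penalty zero on $V$. To bound its penalties after $V$ has been partitioned, we associate with each $i<h$ a family of objects, called the *links* of an *$i$-skeleton*. They are of three kinds:

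- all edges of $D_i$;
- *strands*, which are edge-disjoint paths in $H\setminus D_i$, each with its ends in different $i$-cells;
- *ties*, which in each $i$-cell are the edges of a shortest Euclidean tour through some of its cities. For two cities we take one edge, and for fewer we take none.

Skeletons are used only in the analysis.

**Lemma 7.** *For each $i<h$ there is a probability distribution on $i$-skeletons with the following properties.*

1. *Each skeleton has at most $15|D_i|$ links.*
2. *For each skeleton and each partition $\mathcal U$ of $V$, the sum $\sum_{U\in\mathcal U}p_i(U,D[U])$ is at most four times the number of links inside no part.*
3. *For each $i$-cell, the expected number of strands with an inner city in it is at most $12\ln n$.*

**Proof.** Put $N=|D_i|$ and $R=D_i\cap H$. If $N=0$, take no links. Otherwise consider $F=H\otimes D_i$. It contains every edge of $H^*$ that joins different $i$-cells, so all cities are $i$-connected in $F$. Since $F$ has at most $N$ components, contracting at most $N$ suitable cells makes it connected.

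Select these cells and the at most $2N$ cells containing an end of an edge of $D_i$. Select also at most $N$ further cells, the *hubs*, which are specified below.

Cut $H\setminus R$ at every city in a selected cell. This gives edge-disjoint paths whose ends lie in selected cells and whose inner cities do not. Together with $D_i\setminus H$, they form a connected multigraph on the selected cells. Take a spanning tree of this multigraph, and let the strands be the paths that it uses. There are at most $4N$ of them.

Call the ends of the strands and of the edges of $D_i$ *terminals*. There are at most $10N$ terminals. In each cell, join all its terminals by ties. This proves part 1. By construction, the links outside $R$, each viewed as joining its two ends, connect all terminals.

For part 2, call a terminal *exposed* if it is an end of a link inside no part. Suppose that $U\in\mathcal U$ contains $x$ exposed terminals. It suffices to show that $a_i(D[U])\le x$ and $b_i(U,D[U])\le x$.

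Let a cell be left by an odd number of edges of $D[U]$. It contains a terminal of $U$. If it contained no exposed terminal of $U$, the ties would force all its terminals into $U$, and all edges of $D$ leaving it would be inside $U$. This is impossible, since all degrees in $D$ are even. Hence $a_i(D[U])\le x$.

The ends of any link inside $U$ and outside $R$ are $i$-connected in $H[U]\otimes D[U]$. For a strand this holds because each of its edges either survives or lies within one cell. Follow links outside $R$ from one terminal of $U$ towards another. Either all these links are inside $U$, or we reach an exposed terminal of $U$ before the first one that is not. The terminals of $U$ therefore form at most $\max\{1,x\}$ classes, and $b_i(U,D[U])\le x$.

For part 3, let $y$ be any probability distribution on the cells that contain cities. Draw $N$ hubs independently from $y$. There are at most $n^2$ paths in $H$, counting single cities. A path whose cities occupy cells of total mass above $3\ln n/N$ avoids all hubs with probability at most $n^{-3}$. So the hubs can be chosen such that the inner cities of every strand occupy cells of mass at most $3\ln n/N$.

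For this skeleton, the $y$-average over cells of the number of strands with an inner city in the cell is at most $12\ln n$. There are finitely many skeletons and occupied cells, so the minimax theorem gives the required distribution. □

Fix these distributions. An *$i$-link* is a link occurring in an $i$-skeleton, and its *weight* is $t_i$ times the probability that it occurs. Links with different indices $i$ are counted separately. Thus each edge of $D_i$ is an $i$-link of weight $t_i$. By (2), all links together weigh at most $60hW$.

Let $g\ge1$ be an integer, chosen in Section 3.3. An $i$-link is *exceptional* if it is an edge of $D_{i+g}$, and *regular* otherwise. By (2), the exceptional links weigh at most $2^{-g}\cdot4hW$.

**Lemma 8.** *Consider the regular $i$-links with $i<j$. The pairs that meet, including each link paired with itself, can be oriented so that the out-neighbors of every link weigh at most $\Lambda t_j$, where $\Lambda=O(2^gh^2)$.*

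**Proof.** We use $\sum_{i<j}t_i\le t_j$ and orient each pair by the first rule that applies.

(a) *Both links are strands or edges of $D\cap H$.* Since $H$ has no crossings, an end of one lies on the other. Orient the pair from the former to the latter. In one skeleton these links are edge-disjoint, so a city lies on at most two of them. The out-neighbors of a link under this rule weigh at most $4t_j$.

(b) *Both links are single edges.* Orient the pair towards an edge that is at least as long as the other. Fix an edge $e$ and put $s=\max\{|e|,\sigma\}$. By (2), its out-neighbors other than ties have length at least $s$.

By Lemma 2(1), only $O(1)$ such edges belong to $H$. By Lemma 2(2), only $O(h)$ belong to $D\setminus H$, since there are $O(h)$ dyadic length classes between $s$ and $\ell$. A tie of an $i$-skeleton can be an out-neighbor only if $|e|\le\sqrt2\,t_i$. In that case $e$ meets $O(1)$ $i$-cells, and each contributes $O(1)$ ties per skeleton by Lemma 2(1). The total weight is $O(ht_j)$.

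(c) *One link is a tie or an edge of $D\setminus H$, say $e$, and the other is a strand with at least two edges.* Orient the pair away from $e$. As $e$ is regular, $|e|\le\sqrt2\cdot2^gt_j$. So for each $i<j$ it meets $O(2^gt_j/t_i)$ $i$-cells.

Consider the strands of an $i$-skeleton that have at least two edges and meet a given $i$-cell. By Lemma 2(1), only $O(1)$ meet it with an edge of length at least $t_i$. Each of the others has an inner city in this cell or one of its eight neighbors. By Lemma 7(3), their expected number is $O(\log n)$. The total weight is therefore

$$\sum_{i<j}t_i\cdot O(2^gt_j/t_i)\cdot O(\log n)=O(2^gh^2t_j).\qquad\square$$

### 3.3. The recursion

Let $q=O(h)$ be least with $0.95^q\cdot2h2^h\le1$. Choose $2^g=\Theta(h/\varepsilon)$ and $\eta=\Theta(\varepsilon/h^2)$ such that

$$4h2^{-g}+60hq\eta\le\varepsilon/(22\beta).\tag{3}$$

Take $\theta$ and $\Pi$ from Corollary 4, and put $m=\lceil4\Lambda/\theta\rceil$. Write $\Delta(S)=L_d(H\otimes S)-L_d(H)$. This quantity is additive over the edges of $S$.

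A *subproblem* $(j,U,K)$ consists of an index $0\le j\le h$, a set $U\subseteq V$, and a set $K\subseteq E[U]$ of edges of level greater than $j$. A *solution* is a set $S\subseteq E[U]$ of edges with levels in $\{1,\dots,j\}$. Its *value* is

$$\Delta(S)+\beta\sum_{i<j}t_i\,p_i(U,K\cup S).$$

If $j=0$, or at recursion depth $h+q$, the algorithm returns $\emptyset$. Otherwise it returns a solution of least value among those produced by the following two steps.

*Descent.* For each set $S'\subseteq E[U]$ of at most $m$ edges of level $j$, solve $(j-1,U,K\cup S')$ and add $S'$ to the result. The value is that of the recursive solution plus

$$\Delta(S')+\beta t_{j-1}\,p_{j-1}(U,K\cup S').\tag{4}$$

*Split.* For each partition in $\Pi$, restricted to $U$, solve $(j,U',K[U'])$ for all its nonempty parts $U'$ and take the union. By Lemma 6(1), the value is at most the sum of the recursive values plus

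$$3\beta t_j\cdot|\{e\in K: e\text{ joins different parts}\}|.\tag{5}$$

We solve $(h,V,\emptyset)$ and apply Lemma 6(2) to the result.

**Proof of Theorem 5.** A call makes at most $n^{2m}+n|\Pi|$ recursive calls, and the depth is $O(h)$. Both $m$ and $\log|\Pi|$ are polynomial in $h/\varepsilon$. This gives the running time.

To bound the value, we exhibit one tree of choices available to the algorithm. At each of its nodes, $K=D_j[U]$. Let $M(j,U)$ be the weight of the regular $i$-links with $i<j$ that are inside $U$. At a node with $j\ge1$, proceed as follows.

If $M(j,U)\le mt_{j-1}$, descend, taking for $S'$ all edges of $D[U]$ of level $j$. Each is a regular $(j-1)$-link of weight $t_{j-1}$, so $|S'|\le m$.

Otherwise, normalize the weights counted in $M(j,U)$ to a probability distribution. By Lemma 8, two independent samples meet with probability at most

$$2\Lambda t_j/M(j,U)\le4\Lambda/m\le\theta.$$

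Split with the partition supplied by Corollary 4. Of the links counted in $M(j,U)$, those inside no part weigh at most $\eta M(j,U)$. Every part $U'$ satisfies $M(j,U')\le0.95M(j,U)$.

We have $M(h,V)\le60hW\le2h2^ht_0$. Descents do not increase $M$, and a split requires $M>t_0$. Each branch therefore contains at most $q$ splits, and the tree respects the depth limit. By induction, the value returned is at most the sum of the terms (4) and (5) over this tree.

For $i<h$, the sets $U$ at which the tree descends from $i+1$ to $i$ form a partition $\mathcal U_i$ of $V$. Call an $i$-link *broken* if it is inside no part of $\mathcal U_i$. Let $\Omega$ be the total weight of the broken links.

A regular broken $i$-link is separated at some split with $j>i$. Splits preceded by the same number of earlier splits have disjoint sets $U$, so their values of $M$ sum to at most $60hW$. Including the exceptional links and using (3), we obtain

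$$\Omega\le(4h2^{-g}+60hq\eta)W\le\varepsilon W/(22\beta).$$

We now bound the three kinds of terms.

- The terms $\Delta(S')$ sum to at most $\Delta(D)+\beta nt_0+\beta\Omega$. Indeed, the edges of $D\cap H$ of level 0 have total $d$-length at most $\beta nt_0$. An edge of $D$ of level $j\ge1$ that belongs to no $S'$ is a broken $(j-1)$-link, and its $d$-length is at most $\beta t_{j-1}$.
- The penalties in (4) sum to $\beta\sum_it_i\sum_{U\in\mathcal U_i}p_i(U,D[U])$. Taking expectations in Lemma 7(2) bounds this by $4\beta\Omega$.
- An edge counted in (5) is a broken $(j-1)$-link of weight $t_j/2$, and it is counted at only one split. These terms sum to at most $6\beta\Omega$.

Since $L_d(H)+\Delta(D)=L_d(H^*)$, Lemma 6(2) yields

$$L_d(H')\le L_d(H^*)+2\beta nt_0+11\beta\Omega\le L_d(H^*)+\varepsilon W.$$

Finally, $W\le L_d(H\otimes H^*)$. □

A first consequence is an approximate membership test for the stability region.

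**Corollary 9.** *Let $H$ be a shortest Euclidean tour through cities in the plane, no three collinear. Let $d$ be a metric with $|e|\le d(e)\le C|e|$, where $C$ is fixed. In time $\tau(n,\varepsilon)$ one can either find a tour that is shorter than $H$ for $d$, or conclude that $B_\varepsilon(d)$ meets the stability region of $H$.*

**Proof.** The tour $H$ has no crossings, and $\delta(H)=0$. If Theorem 5 returns no shorter tour, then $r_d(H)\ge-\varepsilon$, and Lemma 1(2) applies. □

## 4. Changing the lengths of all edges

In this section the cities are distinct integer points of $[0,\Phi]^2$, where $\Phi\ge2$, and $d^\circ$ is their Euclidean length vector. Collinear cities are allowed.

### 4.1. Stable instances

We apply Theorem 5 repeatedly. Stability then forces geometric convergence, as in the local search analysis of [11].

**Theorem 10.**

1. *An algorithm with running time $\tau(n,\varepsilon)\log\Phi$ returns a tour that is optimal whenever $d^\circ$ is $\varepsilon$-stable.*
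2. *For every $d^\circ$, one can find in time $\tau(n,\varepsilon)\Phi$ a tour and a vector in $B_\varepsilon(d^\circ)$ for which this tour is optimal.*

**Proof.** Move each city by at most $\varepsilon/(16n)$ so that no three are collinear. Each city in turn must avoid fewer than $n^2/2$ lines, so one of $n^2$ points on a small circle will do. Write $L^\circ$ for the original lengths and $L$ for the new ones. On sets of at most $2n$ edges they differ by at most $\varepsilon/4$.

Start with any tour and perform rounds as follows. First remove all crossings by shortening 2-exchanges. By van Leeuwen and Schoone [14], this ends after $O(n^3)$ exchanges when no three cities are collinear. Call the result $H$. Then apply Theorem 5 to $H$, with the new Euclidean lengths and accuracy $\varepsilon/4$. Continue with its output or with the result of the best 2-exchange on $H$, whichever is shorter.

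Call a tour $T\ne H$ a *witness* if

$$G:=L^\circ(H)-L^\circ(T)\ge\varepsilon L^\circ(H\otimes T).$$

Two tours differ in at least four edges, so $G\ge4\varepsilon$. It follows that

$$L(H)-L(T)-\frac\varepsilon4L(H\otimes T)\ge G-\frac\varepsilon2-\frac G4-\frac{\varepsilon^2}{16}\ge\frac G2.$$

Put $P=4\kappa n^4/\varepsilon$. If a witness exists, the round shortens $H$ by at least

$$\max\{\delta(H),\ G/2-P\delta(H)\}\ge G/(4P).\tag{6}$$

(1) Suppose that $d^\circ$ is $\varepsilon$-stable and $H$ is not optimal for it. Lemma 1(3) gives a witness that is optimal. The excess $L(H)-\min_T L(T)$ then differs from $G$ by at most $\varepsilon/2$, so it lies between $3\varepsilon$ and $2G$. By (6), the round multiplies the excess by at most $1-1/(8P)$.

The initial excess is at most $2n\Phi$. Hence $H$ is optimal for $d^\circ$ in one of the first $O(P\log(n\Phi/\varepsilon))$ rounds. Return the $L^\circ$-shortest tour seen in these rounds.

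(2) Stop at the first round that shortens $H$ by less than $\varepsilon/P$. This happens within $2n\Phi P/\varepsilon+1$ rounds. By (6), this $H$ has no witness, so $r_{d^\circ}(H)\ge-\varepsilon$. Apply Lemma 1(2). □

### 4.2. The stability radius

**Theorem 11.** *In time $\tau(n,\varepsilon)\log\Phi$ one can compute a number $\hat\rho$ with $|\hat\rho-r(d^\circ)|\le\varepsilon$.*

**Proof.** Put $\alpha=\varepsilon/2$ and $r=r(d^\circ)$. Run the algorithm of Theorem 10(1) with accuracy $\alpha$, and let $H$ be its output. If $r\ge\alpha$, then $H$ is optimal and $r_{d^\circ}(H)=r$.

Let $\tilde d$ be the Euclidean vector of the moved cities, and put $\tilde r=r_{\tilde d}(H)$. Moving the cities changed each length by a factor in $1\pm\alpha/32$. So it changed each quotient in the definition of $r_{d^\circ}(H)$ by less than $\alpha/2$. Hence $\tilde r\le r+\alpha/2$ always, and $\tilde r\ge r-\alpha/2>0$ if $r\ge\alpha$.

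If $H$ is not 2-optimal for $\tilde d$, it follows that $r<\alpha$, and we return 0. Otherwise $\delta(H)=0$, and $H$ has no crossings.

We test each positive multiple $\rho\le1/3$ of $\alpha$. Let $d=\tilde d^{H,\rho}/(1-\rho)$. This vector multiplies the lengths on $H$ by $(1+\rho)/(1-\rho)\le2$ and leaves the others unchanged. By (1), $H$ is optimal for $d$ exactly when $\rho\le\tilde r$.

Say that $\rho$ *passes* if $d$ is a metric and Theorem 5, with $C=2$ and accuracy $\alpha/2$, returns no tour that is $d$-shorter than $H$.

Every tested $\rho\le\tilde r$ passes. Only the triangle inequality needs checking. If $d(ab)>d(ax)+d(xb)$, then $ab\in H$. Removing $x$ from $H$ and joining its two neighbors does not increase the $d$-length, because the new edge is not in $H$. Inserting $x$ between $a$ and $b$ then decreases it. This contradicts the optimality of $H$.

Conversely, if $\rho$ passes, then every tour $T$ satisfies

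$$L_d(T)-L_d(H)\ge-\frac\alpha2L_d(H\otimes T)\ge-\alpha L_{\tilde d}(H\otimes T).$$

Multiplying by $1-\rho$ and using (1) gives $\tilde r\ge\rho-\alpha$.

Return the largest value that passes, or 0 if none does. Then $\hat\rho\le r+3\alpha/2$. If $r<\alpha$, clearly $\hat\rho\ge r-\alpha$. If $r\ge\alpha$, then $\tilde r\le1/3$ by Lemma 1(4), so $\hat\rho\ge\tilde r-\alpha\ge r-3\alpha/2$. □

**Example (continued).** For $\rho=1/9$, the sides of the rectangle are multiplied by $5/4$. The two shortest tours then both have length $17.5$.

## 5. Leaving the plane

In space, long stretches of a tour can pass one another without meeting. We use them as wires between variables and clauses. As in the planar reduction of [13], the cities are lattice points and the intended tours use only edges of length 1, which we call *unit edges*.

For a formula in conjunctive normal form, let $\nu(x)$ be the number of clauses violated by an assignment $x$. Hamming distance is denoted by $\operatorname{dist}$.

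**Lemma 12.** *Fix $b$. From a formula with nonempty clauses in which each variable occurs at most $b$ times, one can construct in polynomial time a set of cities in $\mathbb Z^3$ whose graph of unit edges is connected. Each assignment $x$ determines a 2-factor $F_x$ of this graph, and the following hold.*

1. *$F_x$ has $1+2\nu(x)$ cycles, and $|F_x\setminus F_y|=(4b+1)\operatorname{dist}(x,y)$.*
2. *For every tour $T$ with $j$ non-unit edges there is an $x$ with $\nu(x)=O_b(j)$ and $|F_x\setminus T|=O_b(j)$.*

**Proof.** For each variable take a cycle, its *ring*,

$$u_0\,p_1\,u_1\cdots p_{2b}\,u_{2b}\,v_{2b}\,q_{2b}\,v_{2b-1}\cdots q_1\,v_0.$$

Call $(u_k,v_k)$ *slot* $k$ and $(p_k,q_k)$ *carrier* $k$. A carrier $(p,q)$ *sits* in a slot $(u,v)$ if the edges $up$ and $qv$ are used.

The ring has two perfect matchings. In the one representing the value 0, each carrier $k$ sits in slot $k-1$, and $u_{2b}v_{2b}$ is used. In the one representing 1, each carrier $k$ sits in slot $k$, and $u_0v_0$ is used.

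Assign the occurrences of the variable to distinct odd-numbered carriers. Call all other carriers *idle*. The *false slot* of an occurrence is the slot in which its carrier sits when the literal is false. Add paths with new inner vertices, called *chains*, as follows.

- Order the occurrences in each clause cyclically. If $(u,v)$ is the false slot of one occurrence and $(p,q)$ is the carrier of the next, add chains from $p$ to $u$ and from $v$ to $q$.
- Join the two vertices of each idle carrier by a chain.
- Order all slots other than the false slots cyclically, and join the $v$ of each to the $u$ of the next. These slots form the *main loop*.

Each ring vertex is the end of exactly one chain. The graph is connected, since every ring has a slot on the main loop. Let $F_x$ consist of all chains and the matchings representing $x$.

The carrier of a true literal sits on the main loop. The carrier of a false literal sits in the slot attached to the next carrier of its clause. Every slot not occupied in one of these ways is bridged by an idle carrier or a single edge. Hence all carriers of a satisfied clause lie on the cycle through the main loop. A violated clause gives two further cycles, one through its vertices $p,u$ and one through its vertices $q,v$. This proves part 1.

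To embed the graph, draw the rings far apart in a horizontal plane, as boundaries of $2\times(4b-1)$ lattice rectangles. Call the vertices $u,q$ even and the vertices $p,v$ odd. The two kinds alternate around each ring, and every chain joins an even vertex to an odd one. Give each chain an auxiliary point in this plane, far from the rings and from the other auxiliary points.

The $k$th chain rises from its even end to height $2k$ and runs horizontally until it is above its auxiliary point. It descends to height $-2k$, runs horizontally until it is below its odd end, and rises to that end. For each horizontal part take a shortest lattice path avoiding the vertical parts of the other chains and their neighbors. Such a path exists: adjacent ring vertices send their chains in opposite directions, and a rectangle can be left perpendicularly. The unit edges among the chosen points are then exactly the edges of the graph.

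For part 2, call a variable *clean* if no non-unit edge of $T$ has an end on its ring or on one of its chains. At most $4j$ variables are not clean. For a clean variable, $T$ contains all its chains, and therefore a perfect matching of its ring. This determines its value in $x$. Choose the other values arbitrarily.

A violated clause with only clean variables would give a subtour in $T$. So $\nu(x)\le4bj$. An edge of $F_x\setminus T$ either lies on the ring of a variable that is not clean, or is a chain edge incident with a non-unit edge of $T$. There are $O_b(j)$ such edges. □

Call a formula *$\alpha$-rigid* if it has a satisfying assignment $x^*$ with $\nu(x)\ge\alpha\operatorname{dist}(x,x^*)$ for all $x$. We use two known facts, valid for suitable constants $b$ and $\alpha>0$.

- **(A)** Unless NP = RP, no polynomial algorithm finds the satisfying assignment of every $\alpha$-rigid formula with at most $b$ occurrences per variable. This follows from Hypothesis 1 of [11], which was proved by Paradise [22].
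- **(B)** For 3-CNF formulas with at most $b$ occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\alpha$ of the clauses [10].

**Theorem 13.** *There is an $\varepsilon_0>0$ such that the following hold for Euclidean instances $d$ with cities in $\mathbb Z^3$.*

1. *Unless NP = RP, no polynomial algorithm finds an optimal tour for all instances with $r(d)\ge\varepsilon_0$.*
2. *For every fixed $0<\zeta<\varepsilon_0$ and integer $c\ge1$, it is NP-hard to distinguish $r(d)\ge\varepsilon_0$ from $r(d)\le\zeta$, even if a set of $n^c$-best tours is part of the input.*

**Proof.** Apply Lemma 12 to a rigid formula, and let $H=F_{x^*}$. A tour $T$ with $j$ non-unit edges satisfies $L(T)-L(H)\ge(\sqrt2-1)j$. By rigidity and both parts of the lemma, $|H\setminus T|=O(j)$. Moreover,

$$L(H\otimes T)=2|H\setminus T|+L(T)-L(H).$$

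So $r_d(H)$ is bounded below by a positive constant that depends only on the occurrence bound and the rigidity constant. As $H$ reveals $x^*$, part 1 follows from (A).

For part 2, take a formula $\varphi$ as in (B), with a large number $m$ of clauses. As in [21], construct a bounded-degree expander multigraph on the clauses, in which each set $Y$ is left by at least $\min\{|Y|,m-|Y|\}$ edges. Introduce a variable $y_\gamma$ for each clause $\gamma$. Form a new formula $\psi$ from these clauses:

- $\neg y_\gamma\vee\gamma$, for each $\gamma$;
- $\neg x_i\vee y_{\gamma(i)}$, for each old variable $x_i$ and one clause $\gamma(i)$ containing it;
- $\neg y_\gamma\vee y_{\gamma'}$ and $y_\gamma\vee\neg y_{\gamma'}$, for each expander edge $\gamma\gamma'$;
- $\neg y_\gamma$, for $\lceil\sqrt m\rceil$ of the clauses $\gamma$.

Occurrences remain bounded, and the zero assignment satisfies $\psi$. Apply Lemma 12 to $\psi$. The tour $H=F_0$ has length $n$ and is optimal.

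Consider an assignment with $w$ true variables and $\nu$ violated clauses, and put $Y=\{\gamma:y_\gamma=1\}$.

If $|Y|\le m/2$, then $|Y|\le\nu$ and $w\le4|Y|+\nu\le5\nu$.

If $|Y|>m/2$, then $m-|Y|\le\nu$. The last group of clauses gives $\nu\ge\sqrt m-(m-|Y|)$, so $\nu\ge\sqrt m/2$. In the unsatisfiable case of (B), the first group similarly gives $\nu\ge\alpha m/2$, so $w\le4m\le8\nu/\alpha$.

Thus in the unsatisfiable case $\psi$ is rigid, and $r(d)\ge\varepsilon_0$ for a suitable constant $\varepsilon_0$.

If $\varphi$ is satisfiable, extend a satisfying assignment by setting all $y_\gamma=1$. Its 2-factor has $O(\sqrt m)$ cycles and misses at least $m$ edges of $H$. As long as there are several cycles, some unit edge joins two of them. Merging them along this edge replaces two edges and adds at most 2 to the length. We obtain a tour $T$ with

$$L(T)-L(H)=O(\sqrt m),\qquad|H\setminus T|\ge m-O(\sqrt m).$$

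Hence $r(d)=O(m^{-1/2})$, which is at most $\zeta$ for large $m$.

It remains to show that the reduction can supply the best tours. A tour of length at most $n+2(c+1)$ has $O(1)$ non-unit edges. The assignment given by Lemma 12(2) has $\nu=O(1)<\sqrt m/2$, and therefore $w\le5\nu$. So this tour differs from $H$ in $O(1)$ edges, whether or not $\varphi$ is satisfiable. All such tours can be listed and sorted in polynomial time.

There are at least $n^c$ of them for large $n$. To see this, take $\lfloor n/4\rfloor$ disjoint blocks of four consecutive cities of $H$, and interchange the two middle cities in any $c+1$ blocks. Each interchange costs at most 2. □

## 6. Summary and conclusions

For planar Euclidean instances with integer coordinates, the relative stability radius can be determined to any fixed accuracy in quasi-polynomial time, and any fixed positive radius suffices for solving the instance exactly in that time. Both statements remain true when the accuracy and the radius are as small as $1/(\log n)^{O(1)}$. In three dimensions, the approximation result would imply quasi-polynomial algorithms for all of NP. There, no polynomial-time use of polynomially many best tours gives bounds on the relative radius that are always close, unless P = NP.

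The planar algorithms are not polynomial, and the exponent in $\tau(n,\varepsilon)$ is too large for practical use. The main open question is whether polynomial time is possible for fixed $\varepsilon$. A second question is whether Theorem 10(1) extends to instances in which the $k$ best tours, rather than the optimal ones, contain an optimal tour for every vector in $B_\varepsilon(d)$.
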